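# The limits of entropy-regularized reward maximization: every mixture of Shannon entropies is concave, inert or NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward maximization with a non-negative mixture of action and state entropies is a convex problem. Many other intrinsic rewards, such as state-action mutual information and predictive information, are also linear combinations of entropies of the trajectory. Here we determine how far the convex formalism extends to them. We show that every fixed linear combination of joint entropies of states and actions over a finite time window is, up to a shift of the reward, of one of three kinds. It is a non-negative mixture of seven concave one-step entropies, or it never changes the optimal value, or it makes the optimal value NP-hard to approximate. Among regularizers that do not depend on the names of the actions, the concave family has exactly one parameter more than the action-state mixture.

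## 1 Introduction

Agents that receive sparse rewards are often given an additional, information-theoretic objective. Common choices are action entropy [2], joint action-state entropy [3] and state entropy [4]. Others are a penalty on the mutual information between states and actions [5], the predictive information between successive states [6], and empowerment [7, 8].

Grytskyy, Ramírez-Ruiz and Moreno-Bote [1] unified the first group. They showed that $\alpha H(A|S)+\beta H(S)$ is concave in the stationary distribution $p(s,a)$ for $\alpha,\beta\ge0$, and they derived an unconstrained dual. The objectives of the second group, evaluated on the agent's own trajectory, are also linear combinations of entropies. One may therefore ask which further combinations can be added to the formalism, or can be optimized efficiently by any other means.

Previous work addresses individual objectives. One-step empowerment obeys a Bellman equation [8], whereas transfer-entropy regularization is non-convex [9]. Keeping the state entropy low is hard to approximate [10], and related discounted problems are NP-hard [11]. Non-convexity alone does not decide the question, since the regularizer $-H(A|S)$ is not concave and is handled by linear programming. To our knowledge, no classification was known, even for regularizers that involve a single transition.

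This paper gives the classification for windows of any finite length. We first find all concave regularizers. We next describe a family that is easy because it has no effect on the optimal value. We then prove that every other regularizer is NP-hard (Theorem 2.3). We conclude with exact thresholds for several objectives in common use.

Three ideas are borrowed. The use of up-sets and secret sharing [14] to describe cones of entropic formulas comes from [12, 13]. The use of coexisting optima as the bits of a maximum cut is modeled on hardness proofs for spin systems [15]. The Motzkin–Straus theorem [16], which we need in one case, was applied to policy optimization in [17].

## 2 Results

### 2.1 Markov decision problem with a general mixture of entropies

We consider a finite Markov decision process (MDP) with transition probabilities $P(s'|s,a)$ and rewards $r(s,a)$. Each state has a non-empty set of actions, and the same action label may occur in several states. As in [1], we optimize over the polytope $\mathcal P$ of distributions $p(s,a)$ that satisfy

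$$\sum_{s,a}P(s'|s,a)\,p(s,a)=\sum_b p(s',b)\quad\text{for all } s'.$$

Each $p\in\mathcal P$ defines a policy $\pi(a|s)=p(s,a)/p(s)$ and a stationary process $(S_t,A_t)$. The law of any finite window is continuous in $p$. We abbreviate $(S_0,A_0,S_1)$ as $(S,A,S')$ and use natural logarithms.

A *regularizer* is a formula

$$F(p)=\sum_T c_T\,H(T),\tag{1}$$

where $T$ ranges over the non-empty subsets of $\{S_0,A_0,\dots,S_m,A_m\}$, $m\ge1$, and the $c_T$ are rational numbers of either sign. The objective is

$$R_{\max}=\max_{p\in\mathcal P}R_p,\qquad R_p=\sum_{s,a}p(s,a)r(s,a)+F(p).\tag{2}$$

The formula $F$ is fixed, and the input is an MDP with rational entries. We call $F$ *concave* if it is concave on $\mathcal P$ for every MDP.

The Markov property allows us to simplify Eq. (1). A *probe* $U$ is a set of actions at times in $\{1,\dots,m\}$, possibly together with one state at a time in $\{1,\dots,m\}$ later than all of them. Its *depth* is the least $k\ge1$ with $U\subseteq\{A_1,\dots,A_{k-1},S_k\}$. The probes of depth one are $\emptyset$ and $\{S_1\}$, and all others are called *long*. Every regularizer has a normal form

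$$\begin{aligned}F={}&\mu H(S_1|S_0,A_0)+\beta H(S_0)+\rho H(A_0)+\kappa H(A_0|S_1)\\&+\sum_{U\text{ long}}\big[a_U I(A_0;U)+b_U I(S_0;U)\big]+\sum_U d_U H(A_0|S_0,U).\end{aligned}\tag{3}$$

To obtain it, let $T_t$ be the part of $T$ at time $t$ and write $H(T)=\sum_t[H(T_t)-I(T_t;T_{>t})]$. By the Markov property, everything after the first state in $T_{>t}$ can be deleted. Shifting $t$ to zero then leaves a probe. Finally, substitute

$$\begin{aligned}H(S_0,A_0)&=H(S_0)+H(A_0|S_0),\\ I(S_0,A_0;U)&=I(S_0;U)+H(A_0|S_0)-H(A_0|S_0,U),\\ I(A;S')&=H(A)-H(A|S'),\\ I(S;S')&=H(S)-H(S'|S,A)-H(A|S)+H(A|S,S').\end{aligned}$$

The first term of Eq. (3) is linear in $p$ and can be absorbed into the reward to any required accuracy. We therefore take $\mu=0$. From now on, the $c_T$ are the coefficients obtained by expanding Eq. (3).

### 2.2 Episodic modules

Our examples are built from *modules*. A module is a finite-horizon MDP with an initial distribution, whose states are arranged in consecutive layers. Different layers have disjoint states and labels, and variables outside the layers are regarded as constant. The *score* of a policy is

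$$J=\mathbb E\sum_t r(S_t,A_t)+\sum_{t\in\mathbb Z}F_t,$$

where $F_t$ is Eq. (3) shifted by $t$. It is a continuous function of the occupancies $q_t(s,a)=\Pr(S_t=s,A_t=a)$, which range over a polytope.

Restarting a module of $L$ layers after each episode gives an MDP with one recurrent class under every policy. Its stationary distributions are the $q/L$. Every variable reveals its layer, and successive episodes are independent, so

$$R_p=J/L+\log L\sum_Tc_T.\tag{4}$$

It thus suffices to prove non-concavity and hardness for scores.

Modules can be combined in two ways. First, nature may choose, with fixed probabilities, among modules of equal length with disjoint states and labels. Every variable then reveals the choice, so the score is the average of the scores plus a fixed multiple of the entropy of the choice.

Second, say that a layer *holds* $Z$ if its state and its only action both equal $Z$. Suppose the last $m$ layers of one module hold $Z$, and the first $m$ layers of the next hold $Z'$, which is drawn from $Z$ through a fixed channel. Then

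$$J=J_1+J_2-\tau I(Z;Z'),\qquad \tau=\sum_Tc_T\,\mathrm{len}(T),\tag{5}$$

where $\mathrm{len}(T)$ is the last time in $T$ minus the first. Indeed, exactly $\mathrm{len}(T)$ shifts of $T$ meet both modules, and each has entropy $H(Z)+H(Z')-I(Z;Z')$.

We now construct a module, the *relay*, that isolates one long probe. Suppose that some long probe has a non-zero coefficient in Eq. (3). The candidates are the long probes with $(a_U,b_U)\ne(0,0)$ or, if there are none, those with $d_U\neq0$. Let $k\ge2$ be the largest depth of a candidate, and let $U$ be maximal under inclusion among the candidates of that depth.

Layer $0$ of the relay involves an input bit $x$ and a symbol $W\in\mathbb Z_N$. It may be preceded by a fixed number of layers that involve only $x$. There are three modes, each with a constant $c\ne0$:

1. If $b_U\neq0$, then $S_0=(x,W)$, the action $A_0$ is blank, and $c=b_U$.
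2. If $b_U=0\ne a_U$, then $S_0=(x,W)$, the only action is $A_0=W$, and $c=a_U$.
3. Otherwise $S_0=x$, the agent chooses $A_0=W$, and $c=-d_U$.

In the first two modes nature draws $W$ uniformly and independently of $x$.

After layer $0$, nature draws one *share* in $\mathbb Z_N$ for each element of $U$. The shares are uniform, conditioned on summing to $W$ if $x=1$ and unconditioned if $x=0$. Nature also draws an independent uniform *decoy*. The states $S_1,\dots,S_{k-1}$ consist of the shares and the decoy, and nothing else.

At layer $k-1$ the agent chooses a bit $y$, which is part of the label $A_{k-1}$. Each variable in $U$ displays its share, except that the last one displays the decoy when $y=0$. Apart from this, $A_1,\dots,A_k$ and $S_k$ are blank. All rewards are zero.

**Lemma 2.1.** *Let $\bar x$ and $\bar y$ be the means of $x$ and $y$. For every policy under which $W$ is uniform and independent of $x$, the score of the relay is*

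$$J=e_0+e_1\bar x+e_2\bar y+c\,\bar x\bar y\log N+O(1).\tag{6}$$

*The $e_i$ do not depend on $\bar x$ or the policy, and the error is bounded uniformly in $N$, $\bar x$ and the policy.*

To prove this, note that $S_1$ is uniform for either value of $x$. Hence $x$ and $y$ are independent. Put $B=(x,y)$. Any set $T$ of variables can be written as $f_B(\zeta)$, where $\zeta$ is a uniform vector over $\mathbb Z_N$ and each $f_b$ is linear apart from constant symbols. In particular, $f_b(\zeta)$ is uniform on the range of $f_b$. Data processing for relative entropy gives

$$0\le\mathbb E\log|\mathrm{range}\,f_B|-H(T|B)\le I(\zeta;B)\le\log4.$$

Also $0\le H(T)-H(T|B)\le\log 4$. Up to $O(1)$, the score is therefore the average of the four scores $J(x,y)$ obtained by freezing both bits.

It remains to compute $J(1,1)-J(1,0)-J(0,1)+J(0,0)$. With frozen bits, $F_t$ vanishes for $t<0$ and does not depend on $x$ for $t\ge1$. In $F_0$, only terms whose probe has depth at least $k$ can depend on $y$. The $d$-terms of $F_0$ vanish in modes 1 and 2, so the choice of $k$ leaves only probes $U'$ of depth exactly $k$. Such a probe contains none of $S_1,\dots,S_{k-1}$. Thus $I(W;U')=\log N$ if $x=y=1$ and $U\subseteq U'$, and $I(W;U')=0$ otherwise. By maximality of $U$ the difference equals $c\log N$, which proves the lemma.

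### 2.3 The regularizers that are concave in $p(s,a)$

**Theorem 2.2.** *A regularizer is concave if and only if, up to a multiple of $H(S'|S,A)$, it is a non-negative combination of*

$$H(S),\ \ H(A),\ \ H(S'|S),\ \ H(A|S'),\ \ H(S'|A),\ \ H(A|S,S'),\ \ H(S|A,S').\tag{7}$$

The seven terms are concave because conditional entropy is concave in the joint law, and the law of $(S,A,S')$ is linear in $p$.

For the converse, suppose first that a long probe has a non-zero coefficient. Precede the relay by a layer in which the agent chooses $x$. Consider the policies under which $W$ is uniform and independent of $x$, and $y$ is independent of the state. Their occupancies are affine in $(\bar x,\bar y)$, since layers up to $0$ depend only on $\bar x$ and later layers only on $\bar y$. The function $c\bar x\bar y$ is strictly convex along one diagonal of the unit square. By Eq. (6), the score is not concave for large $N$.

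A concave $F$ therefore involves only $(S,A,S')$. Up to a multiple of $H(S'|S,A)$, it equals $\sum_T\hat c_TH(T)$ over the five sets $S,A,SS',AS',SAS'$. Order these sets by

$$S<SS'<SAS',\qquad S<AS'<SAS',\qquad A<AS'.$$

Since $H(S)=H(S')$, the list (7) consists of the entropies of the two minimal sets and the five differences along these relations. By Farkas' lemma, $F$ lies in their cone if $\sum_T\hat c_Tz_T\ge0$ for every non-negative non-decreasing $z$. Every such $z$ is a non-negative combination of indicators of up-sets, that is, of upward closed families. It suffices to show that $\hat c$ has non-negative sum over each of the eight non-empty up-sets.

In the following table $X$ and $X'$ are independent and uniform on $\mathbb Z_3$, and $w\in\mathbb Z_3$.

| Row | Minimal elements of the up-set | $S$ | $A$ | $S'$ |
|---|---|---|---|---|
| 1 | $SAS'$ | $X$ | $X+w$ | $X'$ |
| 2 | $SS'$ | $X$ | $X+w$ | $X+w$ |
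| 3 | $AS'$ | $X$ | $(X+w,X'+w)$ | $X'$ |
| 4 | $SS',\ AS'$ | $X$ | $X-w$ | $X+w$ |
| 5 | $A$ | $0$ | $w$ | $0$ |
| 6 | $A,\ SS'$ | $X$ | $w$ | $X+w$ |
| 7 | $S$ | $w$ | $0$ | $w$ |
| 8 | $S,\ A$ | $w$ | $w$ | $w$ |

In each row, $(S,A)$ determines $w$, and $S$ and $S'$ have the same law. The row therefore defines one MDP with three stationary distributions $p_w$. For uniform $w$, the information $I(T;w)$ equals $\log3$ on the up-set and zero elsewhere. Concavity gives

$$0\le F(\mathbb E_wp_w)-\mathbb E_wF(p_w)=\sum_T\hat c_T\,I(T;w).$$

This is the required inequality, and the theorem follows.

### 2.4 Inert regularizers

For a probe $U$ that contains a state $S_k$, let $\bar U$ be $U$ together with all variables at times $k,\dots,m$. For other probes let $\bar U=U$. A family $\mathcal D$ of probes is *closed* if, whenever $U\in\mathcal D$, it contains every probe $U'\subseteq\bar U$. Write $d(\mathcal D)=\sum_{U\in\mathcal D}d_U$.

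We call $F$ *inert* if all coefficients in Eq. (3) other than $\mu$ and the $d_U$ vanish, and $d(\mathcal D)\le0$ for every closed $\mathcal D$. Examples are $-H(A|S)$ and $I(A_0;S_2|S_0)-H(A|S)$.

Put $h_U=H(A_0|S_0,U)$. The Markov property gives $h_U=H(A_0|S_0,\bar U)$, so the families $\{U:h_U>z\}$ are closed. An inert regularizer thus satisfies

$$F=\int_0^\infty d(\{U:h_U>z\})\,dz\le0,$$

with equality for deterministic policies. The unregularized problem has a deterministic optimal policy [18]. Hence $R_{\max}$ equals the unregularized optimum, which is the value of a linear program.

### 2.5 All other regularizers are hard

One two-parameter family will need separate treatment:

$$F=\alpha_1I(A;S'|S)+\alpha_2H(A|S,S').\tag{8}$$

**Theorem 2.3.** *Let $F$ be a regularizer.*

*(a) If $F$ is concave or inert, then $R_{\max}$ can be computed to additive error $\varepsilon$ in time polynomial in the size of the MDP and $\log(1/\varepsilon)$.*

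*(b) Otherwise, unless $\mathrm P=\mathrm{NP}$, this cannot be done even in time polynomial in the size of the MDP and $1/\varepsilon$. Moreover, it is NP-hard for a constant $\varepsilon=\varepsilon(F)>0$, except possibly when $F$ has the form (8) with $\alpha_1<0<\alpha_2$.*

Part (a) follows from the ellipsoid method [19] and Sec. 2.4. For part (b), non-concavity will provide a component with several separate optima, which stores a bit. We also need a way to make two such components interact.

A *coupler* is a module whose first $m$ layers hold an input bit of mean $\bar x$. Its *profile* is the continuous function

$$\phi(\bar x)=\max_\pi J-\tau h(\bar x),$$

where $h$ is the binary entropy and $\tau$ is given by Eq. (5).

**Lemma 2.4.** *If $F$ is not concave and some coupler has a non-affine profile, then it is NP-hard to compute $R_{\max}$ to some constant additive error.*

The lemma is proved in Appendix A. Assume now that $F$ is neither concave nor inert. There are four cases.

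• *Some $a_U$ or $b_U$ is non-zero.* Use the relay, which is in mode 1 or 2, as a coupler. Give the choice $y=1$ the reward $-e_2-\frac c2\log N$, rounded to an integer. By Eq. (6),

$$\phi(\bar x)=e_0+e_1\bar x+\max\{0,c(\bar x-\tfrac12)\}\log N+O(1).\tag{9}$$

Hence $\phi(0)+\phi(1)-2\phi(\frac12)=\frac{|c|}2\log N+O(1)$. This is non-zero for large $N$, and Lemma 2.4 applies.

• *All $a_U$ and $b_U$ vanish, and $(\beta,\rho,\kappa)\ne0$.* Hold the input bit for $m$ layers. Then keep it in the state for $j$ further layers with a blank action. All actions are forced, so the $d$-terms vanish. Since $\tau=\kappa$, we get

$$\phi(\bar x)=\big[m(\beta+\rho)+j\beta-\kappa\mathbf 1_{j\ge1}\big]\,h(\bar x).$$

The bracket cannot vanish for all of $j=0,1,2$, and Lemma 2.4 applies.

• *Only $d$-terms are present, and $d_U\ne0$ for some long $U$.* Here $\tau=0$ and the relay is in mode 3, so the agent needs an incentive to choose $W$ uniformly. As $F$ is not inert, some closed family has $d(\mathcal D)>0$. This family is non-empty and hence contains $\emptyset$.

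We define a second continuation after layer $0$, in which all actions are forced. Independently for every probe $U'\notin\mathcal D$, nature splits $W$ into uniform additive shares, one addressed to each element of $U'$. The label $A_t$ displays the shares addressed to it. The state $S_t$ stores the shares addressed to variables at times $\ge t$.

A probe $U$ sees exactly the shares addressed to $\bar U$. Since $\mathcal D$ is closed, it sees a complete set of shares exactly when $U\notin\mathcal D$. Otherwise what it sees is independent of $(x,W)$. The score with this continuation is therefore $d(\mathcal D)H(W|x)$.

Let nature follow the relay, with the reward used in Eq. (9), with probability $\eta$, and the second continuation otherwise. Pad both with blank layers up to layer $m+1$, and give them disjoint states and labels. The branch is independent of $(x,W)$ and is revealed by every later variable, so

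$$J=(1-\eta)\,d(\mathcal D)\,H(W|x)+\eta J_{\rm relay}.$$

Fix $N$ and $\bar x$, and let $\eta\to0$. By compactness of the set of policies,

$$\eta^{-1}\big[\phi(\bar x)-(1-\eta)d(\mathcal D)\log N\big]\longrightarrow\max\{J_{\rm relay}:H(W|x)=\log N\}.$$

By Lemma 2.1, the limit has the form (9). Taking $N$ large and then $\eta$ small makes $\phi(0)+\phi(1)-2\phi(\frac12)$ positive, and Lemma 2.4 applies.

• *Only $d_\emptyset$ and $d_{\{S_1\}}$ are present.* This is Eq. (8) with $\alpha_1=d_\emptyset$ and $\alpha_2=d_\emptyset+d_{\{S_1\}}$. It is concave if both weights are non-negative, and inert if both are non-positive. The two cases with opposite signs are proved hard in Appendix B. This completes the proof of Theorem 2.3.

### 2.6 Special cases

• *Action-state entropy.* For $\alpha H(A|S)+\beta H(S)$, rows 1 and 7 of the table give the necessary conditions $\alpha\ge0$ and $\beta\ge0$ for concavity. In [1], necessity was argued by allowing directions that leave $\mathcal P$. Outside this quadrant, the half-line $\beta=0$, $\alpha<0$ is inert, and every other point is NP-hard.

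• *Regularizers that ignore action names.* Suppose that $F$ is concave and is unchanged when actions are renamed separately in each state. Take two equally likely states with one action each. Giving the actions different names changes $F$ by $\hat c_A\log2$ if $S'=S$, and by $(\hat c_A+\hat c_{AS'})\log2$ if $S'$ is independent of $S$. Hence $\hat c_A=\hat c_{AS'}=0$. Rows 1, 2 and 7 now show that, up to a shift of the reward,

$$F=\beta H(S)+\alpha_1I(A;S'|S)+\alpha_2H(A|S,S'),\qquad\beta,\alpha_1,\alpha_2\ge0.\tag{10}$$

The mixture of [1] is the case $\alpha_1=\alpha_2$. The only freedom it leaves unused is a separate weight on one-step empowerment.

The dual of [1] carries over. For $\beta>0$, introduce multipliers $V$ for stationarity, apply the minimax theorem, and maximize over $p(s)$. This gives

$$R_{\max}=\inf_V\ \beta\log\sum_se^{C_V(s)/\beta},$$

$$C_V(s)=\max_{\pi(\cdot|s)}\Big\{\mathbb E\big[r(s,A)+V(S')-V(s)\big]+\alpha_1I(A;S'|s)+\alpha_2H(A|s,S')\Big\}.$$

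In the remaining examples, a term is added to $\alpha H(A|S)+\beta H(S)$ with $\alpha,\beta\ge0$.

• *Mutual information penalty.* Adding $-\lambda I(S;A)$ with $\lambda>0$ gives $\alpha H(A|S)+(\beta-\lambda)H(S)+\lambda H(S|A)$. This is concave for $\lambda\le\beta$. For $\lambda>\beta$ it violates row 8 and has $\rho\neq0$, so it is NP-hard. In particular, the penalty alone is NP-hard.

• *Predictive information.* Adding $\lambda I(S;S')$ with $\lambda>0$ gives the formula in Eq. (10) with weights $(\beta+\lambda,\alpha-\lambda,\alpha)$. The problem is concave for $\lambda\le\alpha$ and NP-hard for $\lambda>\alpha$.

• *Longer windows.* Let $k\ge2$. Adding any non-zero multiple of $I(S_0;S_k)$, or of the on-policy empowerment $I(A_0,\dots,A_{k-1};S_k|S_0)$, makes $b_{\{S_k\}}\ne0$. The problem is NP-hard however large the fixed weights $\alpha$ and $\beta$ are.

## 3 Discussion

The action-state entropy formalism is close to the largest one possible among linear combinations of Shannon entropies. It gains one parameter if action names carry no meaning, and it extends to the cone (7) if they do. Unless $\mathrm P=\mathrm{NP}$, no change of variables or dual construction can give an efficient method for any further regularizer that affects the optimal value. The thresholds in Sec. 2.6 also give action and state entropy an additional use: enough state entropy makes the mutual information penalty convex, and enough action entropy does the same for one-step predictive information.

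The lower bounds concern the worst case over stochastic MDPs with rewards, and stationary Markov policies as in [1]. Restricted environments or policies with memory may behave differently. The constant $\varepsilon(F)$ comes from compactness and is not explicit. For Eq. (8) with $\alpha_1<0<\alpha_2$ we have proved hardness only at inverse-polynomial accuracy, and we do not know whether it holds at constant accuracy.

## Appendix A. Reduction from maximum cut

Here we prove Lemma 2.4. For a graph $G$ without isolated vertices, let $\mathrm{cut}(G)$ be the largest fraction of edges that cross a bipartition. It is NP-hard to estimate $\mathrm{cut}(G)$ to within some absolute constant [20]. For a compact set $M$ and a continuous function $g$ on $M^2$, define

$$\mathrm{val}_G(M,g)=\max_{\nu_i\in M}\ \mathbb E\,g(\nu_i,\nu_{i'}),$$

where $(i,i')$ is a uniformly chosen ordered edge. All auxiliary choices below depend on $F$ only, and not on $G$.

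### A.1 The switch

Take an MDP on which $F$ is not concave, and set its rewards to zero. Form a module in which the agent chooses an initial state and then takes $L$ steps in this MDP. Each $p\in\mathcal P$ gives a policy with occupancies affine in $p$ and score $LF(p)+O(1)$. For large $L$, the score is not concave in the occupancies $q$.

Now let nature abort after each action with probability $\eta$, recording the time, state and action as $Y=(t,s,a)$. If it never aborts, put $Y=*$. The symbol $Y$ is held in all remaining layers and in $m$ additional ones. We call this module the *switch*.

The law $\nu$ of $Y$ satisfies $\nu(t,s,a)=\eta(1-\eta)^{t-1}q_t(s,a)$, where $q$ refers to the same policy without aborts and layers are numbered from $1$. Thus $\nu$ is an injective affine function of $q$. The score of the switch is a continuous function $\psi(\nu)$ on a polytope $\mathcal N$. As $\eta\to0$, the score of each policy tends to its score without aborts. Non-concavity is witnessed by three policies, so we can fix a rational $\eta>0$ for which $\psi$ is not concave.

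By continuity, there is a relative interior point $\nu_*$ at which $\psi$ lies strictly below its concave envelope. Let $\ell_*$ be an affine function supporting the envelope there. Then $\psi\le\ell_*$, and $\nu_*$ lies in the convex hull of

$$K=\{\nu\in\mathcal N:\psi(\nu)=\ell_*(\nu)\}$$

but not in $K$. The compact set $K$ is therefore not convex.

### A.2 Wiring

Let $\phi$ be the non-affine profile. Call a function on $\mathcal N^2$ *available* if it is a finite sum

$$Q(\nu,\nu')=\sum_jw_j\,\phi\Big(\frac{\theta_j\cdot\nu+\theta_j'\cdot\nu'}2\Big)+\text{an affine function},\tag{11}$$

where $w_j\ge0$ and the vectors $\theta_j,\theta'_j$ have entries in $[0,1]$. If $\sum_jw_j\le1$, we construct from $G$ a module whose maximal score is

$$C_G+\mathrm{val}_G\Big(\mathcal N,\ \frac{\psi(\nu)+\psi(\nu')}2+Q(\nu,\nu')\Big).\tag{12}$$

The module has a fixed number of layers and polynomial size, and $C_G$ can be approximated in polynomial time.

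A term with $\theta_j=\theta_j'=0$ is constant, so we may assume $\sum_jw_j=1$. Use one copy of the switch for each vertex, and one copy of the coupler for each ordered edge $e$ and index $j$. An episode runs as follows.

1. Nature picks a vertex $i$ with probability proportional to its degree. Its switch runs and ends with $Z=(i,Y)$.
2. Nature picks a uniform neighbor $i'$, and an index $j$ with probability $w_j$.
3. With probability $\frac12$ it sets $e=(i,i')$ and draws a bit $x$ of mean $\theta_j(Y)$. Otherwise it sets $e=(i',i)$ and draws $x$ with mean $\theta_j'(Y)$.
4. Coupler $(e,j)$ runs with input $x$, so that $Z'=(e,j,x)$.

The edge $e$ is uniform and independent of $j$. If switch $i$ has output law $\nu_i$, the input of coupler $((i,i'),j)$ has mean $\frac12(\theta_j\cdot\nu_i+\theta_j'\cdot\nu_{i'})$.

Apply Eq. (5) with $I(Z;Z')=H(Z')-H(Z'|Z)$. We collect in $C_G$ the fixed multiples of entropies of the explicit choices of $i$, $e$ and $j$. Up to these constants:

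- $J_1$ equals $\mathbb E_i\psi(\nu_i)$.
- The maximum of $J_2-\tau H(Z')$ over the separate coupler policies is the edge average of the sum in Eq. (11).
- $\tau H(Z'|Z)$ is the average over $i$ of one fixed linear function of $\nu_i$.

Rewards on $Y$ cancel the last contribution and supply the affine part of $Q$. This proves Eq. (12).

### A.3 Quadratic interactions

Let $\mathcal Q$ be the uniform closure of the available functions. It is a convex cone that contains all affine functions. We claim that there is a sign $\sigma$ such that $\sigma\ell^2\in\mathcal Q$ for every affine $\ell$ on $\mathcal N^2$.

Since $\phi$ is continuous and not affine, its convolution $\tilde\phi$ with some narrow smooth probability density has $\tilde\phi''(x_0)\neq0$ at a point $x_0$ whose smoothing window lies inside $(0,1)$. Let $\sigma$ be the sign of this derivative. Because $\nu$ and $\nu'$ are probability vectors, we can write $\ell=\frac12(v\cdot\nu+v'\cdot\nu')$. Riemann sums then show that $\tilde\phi(x_0+\delta\ell)\in\mathcal Q$ for small $\delta$. Subtracting the first-order Taylor polynomial, dividing by $\delta^2$ and letting $\delta\to0$ proves the claim.

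We also need a penalty argument. Let $f\le0$ be continuous on a compact set $M$, with non-empty zero set $M_0$. Then, uniformly in $G$,

$$\mathrm{val}_G\big(M,\ g+\Lambda[f(\nu)+f(\nu')]\big)\longrightarrow\mathrm{val}_G(M_0,g)\qquad(\Lambda\to\infty).\tag{13}$$

The left side is at least the right side. For the reverse bound, fix $\delta>0$ and round each $\nu_i$ to a nearest point of $M_0$. If both ends of an edge are close enough to $M_0$, rounding changes $g$ by at most $\delta$. Otherwise the penalty on that edge exceeds $2\max|g|$ in size once $\Lambda$ is large. In both cases rounding loses at most $\delta$, which proves Eq. (13).

We now show that for each $\delta>0$ some $g\in\mathcal Q$ satisfies

$$|\mathrm{val}_G(K,g)-\mathrm{cut}(G)|\le\delta\quad\text{for all }G.\tag{14}$$

If $\sigma=+1$, take an affine $u$ with minimum $0$ and maximum $1$ on $K$, and put $g=(u(\nu)-u(\nu'))^2$. The objective is convex in the numbers $u(\nu_i)$, so $\mathrm{val}_G(K,g)=\mathrm{cut}(G)$.

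If $\sigma=-1$, we use that $K$ is closed and not convex. It contains distinct points $\nu^0,\nu^1$ whose open segment misses $K$. Let $\mathcal L$ be the line through them, and let $u$ be affine with $u(\nu^0)=0$ and $u(\nu^1)=1$. On $\{\nu^0,\nu^1\}$, the function $1-(u(\nu)+u(\nu')-1)^2$ has value $\mathrm{cut}(G)$. Apply Eq. (13) first on $K\cap\mathcal L$ with $f=u-u^2$, and then on $K$ with $f=-\mathrm{dist}(\cdot,\mathcal L)^2$. The resulting $g$ satisfies Eq. (14). It is an affine function minus a sum of squares of affine functions, so it belongs to $\mathcal Q$.

Finally, replace $g$ by an available $\tilde g$ within distance $\delta$, and apply Eq. (13) on $\mathcal N$ with $f=\frac12(\psi-\ell_*)$. For large $\Lambda$, the penalized value is within $3\delta$ of $\mathrm{cut}(G)$ for every $G$. After division by $\Lambda$ it is a value of the kind in Eq. (12), with $\sum_jw_j\le1$. By uniform continuity, the finitely many real parameters can be made rational at the cost of one further $\delta$.

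Fix $\delta$ small in terms of the constant in [20], and let $L$ now be the number of layers of the whole module. By Eq. (4), an estimate of $R_{\max}$ to within $\delta/(\Lambda L)$ determines $\mathrm{cut}(G)$ to within $O(\delta)$. This proves Lemma 2.4.

## Appendix B. The remaining two-parameter family

Let $F$ be given by Eq. (8). We use a two-layer module in which the agent chooses $A$ in a single initial state and moves to a state $Y$ with a forced action. Its score is

$$J=\mathbb E\,r(A)+\alpha_1I(A;Y)+\alpha_2H(A|Y).$$

**Case $\alpha_1>0>\alpha_2$.** By [21], there is a $\delta>0$ for which the following is NP-hard. Given a family of triples on $n$ points, distinguish the case where some subfamily partitions the points from the case where every disjoint subfamily misses at least $\delta n$ points.

Let $A$ be a triple, let $Y$ be a uniform element of it, and set $r=0$. Then

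$$J=\alpha_1\log(n/3)-\alpha_1\mathrm{KL}(Y\|\text{uniform})-|\alpha_2|H(A|Y).$$

The uniform distribution on a partition attains $\alpha_1\log(n/3)$. Conversely, if $J$ is within $\varepsilon$ of this value, then both the divergence and $H(A|Y)$ are $O(\varepsilon)$.

Guess $A$ from $Y$ by its most probable value. The error probability is at most $H(A|Y)$, because $1-\max_az_a\le-\log\max_az_a\le H(z)$ for every distribution $z$. Call a triple good if it is guessed from all three of its points. Good triples are disjoint, and any other triple causes an error with probability at least $\frac13$. Hence $Y$ lies in a good triple with probability $1-O(\varepsilon)$. By Pinsker's inequality, the good triples cover a fraction $1-O(\sqrt\varepsilon)$ of the points. A small constant $\varepsilon$ therefore separates the two cases.

**Case $\alpha_1<0<\alpha_2$.** Put $\lambda=1-\alpha_1/\alpha_2>1$ and $\eta=\min\{1,\lambda-1\}$, so that $J=\mathbb E\,r+\alpha_2[H(A)-\lambda I(A;Y)]$. Let $G$ have $n$ vertices and clique number $\omega$. The actions are all ordered pairs of vertices, and $E$ is the set of adjacent pairs.

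The state $Y$ equals the pair $A$ with probability $(1-\eta)/\lambda$. It equals a uniformly chosen coordinate $v$ of $A$ with probability $2\eta/\lambda$, and is blank otherwise. If $z$ is the law of $v$, then

$$H(A)-\lambda I(A;Y)=\eta\,[H(A)-2H(z)]+2\eta H(v|A)=-\eta\,\mathrm{KL}(\pi\|z\otimes z)+2\eta H(v|A).$$

The last term is linear in $\pi$. We can thus choose the rewards, to any required accuracy, so that

$$\frac J{\alpha_2\eta}=\delta\,\pi(E)-\mathrm{KL}(\pi\|z\otimes z),\qquad\delta=n^{-2}.$$

The Motzkin–Straus theorem [16] states that $\max_z(z\otimes z)(E)=1-1/\omega$. Pinsker's inequality gives $\pi(E)\le(z\otimes z)(E)+\sqrt{\mathrm{KL}/2}$, and $\delta\sqrt{\mathrm{KL}/2}-\mathrm{KL}\le\delta^2/8$. Using a product policy for the lower bound, we obtain

$$\delta\Big(1-\frac1\omega\Big)\le\max_\pi\frac J{\alpha_2\eta}\le\delta\Big(1-\frac1\omega\Big)+\frac{\delta^2}8.$$

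For different $\omega\le n$, these intervals are at least $\frac78n^{-4}$ apart. An estimate of $R_{\max}$ to within a small constant times $n^{-4}$ therefore determines the clique number, which is NP-hard to compute.
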